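# What HSIC-Lasso Can and Cannot Adjust For

Claude

*Autonomous unpublished manuscript*

## Abstract

HSIC-Lasso is meant to discard null features, which are independent of the response given the other features. Post-selection inference for it tests a partial coefficient that is meant to express the same adjustment. We determine when this works. For any feature distribution and any bounded single-feature kernels that do not depend on the response and have a non-singular HSIC matrix, we give a necessary and sufficient condition for the coefficients of null features to vanish for every response. For characteristic kernels and features with a joint density, the condition is mutual independence.

We then ask how many features a statistic must examine jointly with the response to show that a weak effect is not null, even if the feature distribution is known. For a Gaussian feature with at least two graphical neighbours, one does not suffice for even, band-limited effects, whereas two suffice for all smooth main effects. For a feature of degree $\Delta$ in almost every Ising model, the exact number for main effects is $\lfloor\Delta/2\rfloor+1$. Finally, for a known smooth feature density, Stein kernels exclude all null features and identify the Markov blanket in smooth generalised additive models with monotone link.

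## 1 Introduction

A feature can be associated with a response merely because it is associated with an influential feature. Ranking features by the Hilbert-Schmidt independence criterion (HSIC) of Gretton et al. (2005) does not separate these two situations. HSIC-Lasso, proposed by Yamada et al. (2014), therefore adds a term that penalises dependence among the selected features. Freidling et al. (2021) developed post-selection inference for this method and introduced the *partial target*, an analogue of a partial regression coefficient. They read it as influence adjusted for the other features, observe that it can expose correlated but uninfluential features, and note that its behaviour under dependence is not fully understood.

Existing theory does not say when this reading is right. Poignard and Yamada (2020) studied recovery of the support of the HSIC regression coefficient, which leaves open what that support means. Székely and Rizzo (2014) showed by a Gaussian example that zero partial distance correlation differs from conditional independence. Liu and Ruan (2024) constructed examples in which maximising HSIC misses relevant features. Such examples do not exclude that better kernels, or a better use of the same pairwise information, would succeed.

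Positive results are known for other statistics. Sliced inverse regression is valid for every link function under a linearity condition on the features (Li, 1991). Loh and Wainwright (2013) showed that inverses of suitably enlarged covariance matrices reflect discrete graphical models, and Li et al. (2014) developed an operator theory of additive conditional independence. Conditional kernel measures target the Markov blanket directly, at the price of smoothing over several features at once (Strobl and Visweswaran, 2014; Huang et al., 2022).

This paper asks for which feature distributions and kernels the adjustment made by HSIC-Lasso is correct, and what must replace it otherwise. We make three contributions.

First, we characterise all cases in which the adjustment is correct for every response (Theorem 4). With characteristic kernels and a joint density, this happens only if the features are independent, so that there is nothing to adjust for. The error can be severe. In a Gaussian linear model with sufficiently many noisy copies of the only influential feature, a small penalty selects all copies and drops the original (Theorem 11).

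Second, we show that the obstacle concerns every method built from the laws of single features with the response. For weak effects in Gaussian and generic Ising designs, we find how many features must be examined jointly (Theorems 7 to 9).

Third, for a known smooth design we give kernels that never lead to the selection of a null feature at the population level, together with a finite-sample selection rule (Theorem 9 and Proposition 10).

## 2 Background

We recall the population version of HSIC-Lasso and rewrite it in terms of operators.

### 2.1 HSIC-Lasso and Its Partial Target

Let $X=(X_1,\dots,X_p)$ take values in a product of standard Borel spaces. We call its law the *design*. A *response* is any random variable $Y$ that is jointly distributed with $X$. We write $X_T$ for the features with indices in $T$, and $X_{-k}$ for all features but the $k$-th. The following notion is that of Candès et al. (2018).

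**Definition 1.** Feature $k$ is *null* if $Y$ and $X_k$ are conditionally independent given $X_{-k}$.

Let $\kappa_1,\dots,\kappa_p$ be kernels for the individual features and $l$ a kernel for the response. Unless stated otherwise, kernels are bounded and measurable, with separable reproducing kernel Hilbert spaces. The $\kappa_j$ may depend on the design in any way, as they do under the median heuristic, but not on the response. Set
$$H_j=\mathrm{HSIC}(X_j,Y),\qquad M_{jk}=\mathrm{HSIC}(X_j,X_k).$$
Whenever HSIC-Lasso is used, we assume that $M$ is positive definite. We rescale the kernels so that $M_{jj}=1$, which only changes the penalty weights below.

**Definition 2.** For $\lambda\ge0$ and weights $w\in[0,\infty)^p$, the *population HSIC-Lasso* is
$$\beta^\lambda=\operatorname*{argmin}_{\beta\in[0,\infty)^p}\;-\beta^TH+\tfrac12\beta^TM\beta+\lambda w^T\beta .$$
It selects $\{j:\beta_j^\lambda>0\}$. The *partial targets* in a model $S$ are the entries of $M_{SS}^{-1}H_S$.

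### 2.2 Hilbert-Schmidt Independence Criterion

Let $L^2_0$ be the space of centred square-integrable functions of $X$. We denote the conditional expectations given $X_T$, $X_j$ and $X_{-k}$ by $E_T$, $E_j$ and $E_{-k}$.

Let $A_j$ be the integral operator on $L^2_0$ whose kernel is the doubly centred version of $\kappa_j$. It is positive semidefinite, has finite trace and satisfies $A_j=E_jA_jE_j$. Its eigenfunctions with non-zero eigenvalue are bounded. We write $V_j$ for the closure of its range. If $\kappa_j$ is characteristic, then $V_j$ contains all centred square-integrable functions of $X_j$.

Let $\psi$ be the feature map of $l$, put $m(x)=\mathrm E[\psi(Y)\mid X=x]-\mathrm E\psi(Y)$, and let $B$ be the operator with kernel $\langle m(x),m(x')\rangle$. Since HSIC is the expected product of two doubly centred kernels,
$$M_{jk}=\operatorname{tr}(A_jA_k),\qquad H_j=\operatorname{tr}(A_jB).$$
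All these numbers are non-negative. If $k$ is null, then $B=E_{-k}BE_{-k}$.

For a function $g$ with $|g|\le1$, let $Y_g\in\{-1,1\}$ be the binary response with $\mathrm E[Y_g\mid X]=g(X)$. Feature $k$ is null for $Y_g$ exactly if $g$ is almost surely a function of $X_{-k}$. We always assume that $l$ distinguishes the two labels. Then, up to a positive factor common to all $j$,
$$H_j=\langle g,A_jg\rangle,\tag{1}$$
where $A_j$ is understood to annihilate constants.

## 3 Adjusting for Dependent Features

This section presents the characterisation, the limits of more general methods, and a remedy.

### 3.1 When HSIC-Lasso Is Correct

**Definition 3.** The design and the kernels are *paired* if $\{1,\dots,p\}$ can be partitioned into singletons and pairs with the following properties.

1. For a singleton $\{k\}$, we have $E_{-k}f=0$ for all $f\in V_k$.
2. For a pair $\{j,k\}$, there are $\rho\in(0,1)$ and a unitary map $U:V_k\to V_j$ such that $UA_kU^*=A_j$, $\;E_{-k}=\rho U$ on $V_k$, and $E_{-j}=\rho U^*$ on $V_j$.

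Independent features are paired. So are independent pairs of imperfectly correlated binary features. In general, each feature may be linked to only one other feature, and the link must have the same strength in every direction that the kernel sees.

**Theorem 4.** *For any design and any kernels as in Section 2.1, the following statements are equivalent.*

*(a) For every response, $(M^{-1}H)_k=0$ for all null features $k$.*

*(b) For every binary response, $\beta^0_k=0$ for all null features $k$.*

*(c) The design and the kernels are paired.*

*If they hold and the weights are equal, then no null feature is selected for any response and any $\lambda\ge0$.*

Statement (b) allows the non-negativity constraint to remove null features whose partial target is negative. The theorem shows that this gives no additional cases.

The proof tests the method on three kinds of response. Responses driven by one feature force all non-zero canonical correlations between two kernel spaces to coincide. Responses driven by two features exclude connected triples. A final family excludes dependence of higher order. All proofs are given in the appendix.

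**Corollary 5.** *Suppose that the design has a Lebesgue density on $\mathbb R^p$, that the $\kappa_j$ are characteristic and that $M$ is positive definite. Then (a) and (b) hold if and only if $X_1,\dots,X_p$ are mutually independent.*

*Otherwise, there are a binary response, a null feature $k$ and $c>0$ with the following property. Run HSIC-Lasso with fixed weights, consistent estimates of $(H,M)$ and any penalty $\lambda_n\to0$ in probability. With probability tending to one, $k$ is selected and its population partial target in the selected model equals $c$.*

Thus a valid and consistent test of the partial target will declare a null feature significant. The discrepancy lies in the target and persists as the sample grows.

### 3.2 Statistics of Higher Order

One might try to learn the kernels from the response, tune $\lambda$ differently, or replace HSIC by mutual information as in Peng et al. (2005). The next definition covers all attempts that use only the design and the laws of the pairs $(X_j,Y)$, as well as their extensions to groups of features.

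**Definition 6.** Fix the design and an integer $r\ge1$.

- A *method of order $r$* is any function of the design and the laws of $(X_T,Y)$, $|T|\le r$.
- A response *certifies $k$ at order $r$* if $k$ is non-null for every response on this design that has the same such laws.
- A bounded function $g$ is *masked at order $r$* (for feature $k$) if some bounded function $g'$ of $X_{-k}$ satisfies $E_Tg'=E_Tg$ for all $|T|\le r$.

A method of order $r$ that never selects null features can only select certified features. If $g$ is masked, then $Y_{\varepsilon g}$ and $Y_{\varepsilon g'}$ have the same laws of order $r$ for all sufficiently small $\varepsilon$, and $k$ is null for the second response. No such method can then detect the weak effect $\varepsilon g$ of feature $k$, even with unlimited data.

We call $g$ *band-limited* if it is the Fourier transform of a compactly supported complex measure. Trigonometric polynomials are examples.

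**Theorem 7.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Suppose that row $k$ of $\Sigma^{-1}$ has at least two non-zero off-diagonal entries, and put $\xi=X_k-E_{-k}X_k$.*

*(i) A real band-limited function $g$ is masked at order 1 if and only if $\mathrm E[\xi g(X)]=0$. In particular, every even band-limited $g$ is masked.*

*(ii) There is a binary response for which $k$ is null, although $X_k$ is the only feature that is marginally dependent on $Y$.*

By (i), the linear residual $\xi$ carries all the first-order evidence about a weak band-limited effect. The effect $g(x)=\cos x_k$, for instance, is visible to HSIC but cannot be attributed to $X_k$. In (ii), HSIC-Lasso with characteristic kernels selects either nothing or exactly the null feature, whatever the penalty and the weights.

To prove the theorem, we pass to frequency space, where conditioning on one feature becomes the projection of a measure onto a line. We then use a smooth version of the switching components of tomography, which go back to Lorentz (1949).

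For discrete features, even linear effects can be masked, and the required order grows with the degree. Consider the Ising design
$$\mathrm P(X=x)\propto\exp\Big(\sum_j\theta_jx_j+\sum_{\{i,j\}\in\mathcal E}J_{ij}x_ix_j\Big),\qquad x\in\{0,1\}^p,$$
on a fixed graph with edge set $\mathcal E$.

**Theorem 8.** *Let vertex $k$ have degree $\Delta$. For Lebesgue-almost every $(\theta,J)$, the following holds.*

*(i) If $r\le\Delta/2$, then every function $g$ is masked at order $r$.*

*(ii) If $r>\Delta/2$, then $k$ is certified at order $r$ by every response with a main effect of $X_k$, that is, with $\mathrm E[h(Y)\mid X]=\gamma X_k+g_0(X_{-k})$ for some bounded $h$, some $g_0$ and some $\gamma\neq0$.*

Conditioning on all neighbours of $k$ would use order $\Delta+1$. Half of this is enough, and less is not. The dimension count behind (ii) resembles the bound on the algebraic immunity of Boolean functions (Courtois and Meier, 2003).

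### 3.3 Practical Applications

For continuous features, the adjustment can be moved from the matrix $M$ into the kernel.

#### 3.3.1 Stein Kernels

Suppose that the design has a known, positive, continuously differentiable density $q$ on $\mathbb R^p$. Assume that the scores $s_k=\partial_k\log q$ are square-integrable. Let $\phi$ be the feature map of the Gaussian kernel on $\mathbb R$ with bandwidth $\sigma$, and define
$$\Phi_k(x)=s_k(x)\phi(x_k)+\phi'(x_k),\qquad H_k^\star=\big\|\mathrm E[\Phi_k(X)\otimes\psi(Y)]\big\|^2 .$$
This is the HSIC between $X$ and $Y$ for the square-integrable kernel
$$\kappa_k^\star(x,x')=e^{-d^2/(2\sigma^2)}\Big(s_k(x)s_k(x')+\frac{(s_k(x)-s_k(x'))\,d+1}{\sigma^2}-\frac{d^2}{\sigma^4}\Big),\qquad d=x_k-x_k' .$$

Stein kernels are due to the goodness-of-fit literature (Chwialkowski et al., 2016; Liu et al., 2016), and Singhal et al. (2019) use such coordinatewise versions. The integration by parts below is that of average derivative estimation (Stoker, 1986). The quantity it detects is the local effect of Apley and Zhu (2020). Our point is that these ingredients attain the smallest order permitted by Theorem 7.

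**Theorem 9.** *Assume the setting above and let $l$ be characteristic.*

*(i) For every response, $H_k^\star=0$ for all null features. The population HSIC-Lasso with the kernels $\kappa_k^\star$ selects no null feature, for any penalty and any weights.*

*(ii) Let $h$ be bounded, and suppose that $R(x)=\mathrm E[h(Y)\mid X=x]$ is continuously differentiable with $\partial_kR(X)$ integrable. If $\mathrm E[\partial_kR(X)\mid X_k]$ is not almost surely zero, then $H_k^\star>0$.*

*(iii) Suppose that the law of $Y$ given $X$ depends only on $\eta=\sum_jf_j(X_j)$, and that $\mathrm E[h(Y)\mid X]=G(\eta)$ for some bounded $h$. Let $G$ and the $f_j$ be continuously differentiable, with $G'$ positive and bounded and each $f_j'(X_j)$ integrable. Then $\{k:H_k^\star>0\}$ is exactly the set of non-null features.*

*(iv) If $s_k$ is a sum of integrable functions of pairs $(X_k,X_j)$, as it is for Gaussian designs, then $H_k^\star$ is a method of order 2.*

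Part (ii) covers every smooth main effect $R=f(x_k)+g_0(x_{-k})$ with $f$ non-constant and $f'(X_k)$ integrable. In the setting of Theorem 7, the exact order needed for weak effects such as $\varepsilon\cos x_k$ is therefore two.

#### 3.3.2 Algorithm

By Theorem 9, thresholding suffices and $M$ need not be computed. We use a standard median of block estimates. Assume $l\le1$ and fix $\delta\in(0,1)$. Take $L=\lceil8\log(p/\delta)\rceil\le n$ disjoint blocks of size $N=\lfloor n/L\rfloor$ from an i.i.d. sample $(X^i,Y^i)_{i\le n}$. On each block compute
$$\Big(N^{-2}\sum_{i,i'}\kappa_k^\star(X^i,X^{i'})\,l(Y^i,Y^{i'})\Big)^{1/2},$$
and let $T_k$ be the median of these values. With $v=\sigma^{-2}+\max_k\mathrm E\,s_k(X)^2$, select $\{k:T_k>2\sqrt{v/N}\}$.

**Proposition 10.** *In the setting of Theorem 9, for every response, with probability at least $1-\delta$ this rule selects no null feature and every feature with $H_k^\star>16v/N$.*

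The required signal is of order $v\log(p/\delta)/n$. No sparsity or irrepresentability condition is involved.

## 4 Examples

We illustrate the results with exact calculations.

### 4.1 Noisy Copies of an Influential Feature

The failure in Corollary 5 needs neither an unusual response nor a weak signal. Fix $0<\rho_1<\rho_Y<\rho_2<1$. With independent standard normal $X_0,\epsilon,\epsilon_1,\dots,\epsilon_{2m}$, put
$$Y=\rho_YX_0+\sqrt{1-\rho_Y^2}\,\epsilon,\qquad X_i=\rho_{(i)}X_0+\sqrt{1-\rho_{(i)}^2}\,\epsilon_i,$$
where $\rho_{(i)}=\rho_1$ for $i\le m$ and $\rho_{(i)}=\rho_2$ for $i>m$. All features except $X_0$ are null.

**Theorem 11.** *Use the same bounded characteristic kernel for the response and all features, and unit weights. There are $m_0$ and $\lambda_0>0$ such that, for all $m\ge m_0$ and $\lambda\le\lambda_0$, the population HSIC-Lasso selects exactly $\{1,\dots,2m\}$. For these $m$, the partial target in the full model is negative for $X_0$ and positive for every null feature.*

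HSIC mixes several powers of the correlation. A combination of weaker and stronger copies reproduces this mixture better than the influential feature does. The proof makes this precise by total positivity (Karlin, 1968).

### 4.2 The Designs of Freidling et al.

Freidling et al. (2021) simulate from Gaussian designs with $\Sigma=\mathrm{Id}$ and with $\Sigma_{ij}=0.5^{|i-j|}$, using Gaussian kernels for the features.

For the first design, Corollary 5 shows that null features have zero partial target for every response. For the second, this fails for some responses. Theorem 7 also applies there to every feature but the first and the last. Their logistic model (M1) satisfies Theorem 9(iii) under both designs, so the Stein kernels identify its ten influential features exactly.

## 5 Discussion and Outlook

Post-selection inference quantifies the uncertainty about a target, and its value depends on what that target measures. For characteristic kernels and features with a joint density, the partial HSIC target respects conditional independence for all responses only if the features are independent. It remains a legitimate summary of a regression between kernels, but its significance does not in general establish conditional relevance.

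Our results have three limits. Theorem 4 concerns correctness for all responses, and HSIC-Lasso may still succeed for a particular response and penalty. The masking statements concern weak effects, whereas strong effects such as $Y=X_k$ can be certified at order one. The Stein kernels require the scores of the design, and they can miss interactions whose local effect averages to zero.

Extending Proposition 10 to estimated scores is a natural next step. Another is to determine the signal strength at which masking ends.

## A Proofs

### A.1 Intermediary Results

By strong convexity, $\beta^\lambda$ is unique and continuous in $(H,M,\lambda)$. It is the only $\beta\ge0$ that satisfies the Karush-Kuhn-Tucker conditions
$$H_j\le(M\beta)_j+\lambda w_j\quad\text{for all }j,\qquad\text{with equality if }\beta_j>0.\tag{2}$$
As $M$ has non-negative entries and a positive diagonal, a feature with $H_j=0$ is never selected.

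A *certificate of order $r$* for feature $k$ is a function $a=\sum_{|T|\le r}a_T(X_T)$ with integrable summands and $E_{-k}a=0$.

**Lemma 12.** *If $\mathrm E[a(X)h(Y)]\ne0$ for a certificate $a$ and a bounded function $h$, then the response certifies $k$ at order $r$. If $X$ takes finitely many values, then $g$ is masked at order $r$ if and only if it is orthogonal to all certificates.*

*Proof.* The expectation is determined by the laws of order $r$. It vanishes if $k$ is null, because $\mathrm E[h(Y)\mid X]$ is then a function of $X_{-k}$.

For the second claim, let $\mathcal A$ be the span of the functions of at most $r$ features, and let $\mathcal F$ be the space of functions of $X_{-k}$. Being masked means $g\in\mathcal F+\mathcal A^\perp$. In finite dimensions this space equals $(\mathcal F^\perp\cap\mathcal A)^\perp$, and $\mathcal F^\perp\cap\mathcal A$ is the space of certificates. ∎

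### A.2 Proof of Theorem 4

**Sufficiency of (c).** Let $f\in V_k$ and $f'\in V_i$, where $i$ and $k$ lie in different blocks. If $k$ is a singleton, then $\langle f,f'\rangle=\langle E_{-k}f,f'\rangle=0$. If $k$ is paired with $j$, conditioning on $X_{-k}$ and then on $X_{-j}$ gives
$$\langle f,f'\rangle=\rho\langle Uf,f'\rangle=\rho^2\langle f,f'\rangle,$$
so this inner product vanishes too. Hence $M$ is block diagonal and the programme separates over the blocks.

A null singleton has $H_k=\operatorname{tr}(E_{-k}A_kE_{-k}B)=0$. For a pair we have $E_{-k}A_kE_{-k}=\rho^2A_j$. Therefore $M_{jk}=\rho^2$, and $H_k=\rho^2H_j$ if $k$ is null. The corresponding block of both $M^{-1}H$ and $\beta^0$ is then $(H_j,0)$, which proves (a) and (b).

With equal weights, absorbed into $\lambda$, the block $((H_j-\lambda)_+,0)$ satisfies (2), since
$$H_k-\rho^2(H_j-\lambda)_+=\rho^2\min(H_j,\lambda)\le\lambda .$$
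This proves the last assertion of the theorem.

**Necessity of (c).** Each of (a) and (b) implies the following property.

> (∗) Let $g$ be a bounded function of $X_S$ and define $H$ by (1). If $M_{SS}^{-1}H_S\ge0$, then $H_k\le M_{kS}M_{SS}^{-1}H_S$ for all $k\notin S$.

Indeed, we may rescale $g$ so that $Y_g$ is defined, and all features outside $S$ are then null. Under (a), $M^{-1}H$ is supported in $S$, and the inequality is an equality. Under (b), $\beta^0$ is supported in $S$ and thus solves the programme restricted to $S$. That solution is $M_{SS}^{-1}H_S$, and (2) gives the inequality.

We derive (c) from (∗) in three steps.

*Step 1: two features.* Fix $j\neq k$ and put $\mu=M_{jk}\in[0,1)$. Apply (∗) with $S=\{j\}$. As bounded functions are dense, the operator
$$D=\mu A_j-E_jA_kE_j$$
is positive semidefinite. Moreover, $\operatorname{tr}(A_jD)=\mu-\mu=0$, so $D$ vanishes on $V_j$. For $g\perp V_j$ we have $0\le\langle g,Dg\rangle=-\langle E_jg,A_kE_jg\rangle\le0$, so $D$ vanishes on $V_j^\perp$ as well. By symmetry,
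$$E_jA_kE_j=\mu A_j,\qquad E_kA_jE_k=\mu A_k.\tag{3}$$

If $\mu=0$, then $E_jV_k=\{0\}$, $E_kV_j=\{0\}$ and $V_j\perp V_k$.

Suppose $\mu>0$. The ranges of $E_jA_k^{1/2}$ and $E_jA_kE_j$ have the same closure, so (3) gives $E_jV_k\subset V_j$. Likewise, $E_kV_j\subset V_k$. Let $T:V_k\to V_j$ be the restriction of $E_j$. Its adjoint is the restriction of $E_k$, and (3) becomes
$$TA_kT^*=\mu A_j,\qquad T^*A_jT=\mu A_k.$$
For $Q=TT^*$ this yields $QA_jQ=\mu^2A_j$, and hence
$$\big(A_j^{1/2}QA_j^{1/2}\big)^2=\mu^2A_j^2 .$$
Positive square roots are unique, so $A_j^{1/2}QA_j^{1/2}=\mu A_j$. The range of $A_j^{1/2}$ is dense in $V_j$, and thus $Q=\mu\,\mathrm{Id}$. In the same way, $T^*T=\mu\,\mathrm{Id}$. With $\rho_{jk}=\sqrt\mu$, we conclude that
$$E_j=\rho_{jk}U_{jk}\ \text{ on }V_k,\qquad U_{jk}\text{ is unitary},\qquad U_{jk}A_kU_{jk}^*=A_j,\qquad U_{kj}=U_{jk}^*.\tag{4}$$
We set $\rho_{jk}=0$ if $\mu=0$.

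*Step 2: three features.* Suppose that some feature has $\rho_{jk}>0$ with two others. Label these three features so that
$$\rho:=\rho_{12}\le\rho_{13}\le\rho_{23}<1 .$$
Then $\rho_{13}>0$. Let $e$ be a unit eigenfunction of $A_3$ with eigenvalue $\alpha>0$. Put $e_i=U_{i3}e$ for $i=1,2$, and $g=e_1+e_2$. By (4), $e_i$ is a unit eigenfunction of $A_i$ with the same eigenvalue. In particular, $g$ is a bounded function of $(X_1,X_2)$.

By Step 1, $E_1e_2$ has norm $\rho$ and lies in the $\alpha$-eigenspace of $A_1$, and symmetrically for $E_2e_1$. Also, $E_3g=(\rho_{13}+\rho_{23})e$. Consequently,
$$H_1=H_2=\alpha\big(1+\rho^2+2\langle e_1,e_2\rangle\big)\le\alpha(1+\rho)^2,\qquad H_3=\alpha(\rho_{13}+\rho_{23})^2 .$$
For $S=\{1,2\}$, both entries of $M_{SS}^{-1}H_S$ equal $H_1/(1+\rho^2)\ge0$. Thus (∗) gives
$$\frac{(\rho_{13}+\rho_{23})^2}{\rho_{13}^2+\rho_{23}^2}\le\frac{(1+\rho)^2}{1+\rho^2}.$$
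With $t=\rho_{13}/\rho_{23}\in(0,1]$, this reads $t/(1+t^2)\le\rho/(1+\rho^2)$. But $t>\rho_{13}\ge\rho$, and $t/(1+t^2)$ is strictly increasing on $[0,1]$. This is a contradiction. Hence the pairs with $\rho_{jk}>0$ are disjoint.

*Step 3: higher-order dependence.* Let $f$ be an eigenfunction of $A_k$ with positive eigenvalue. Put $g=E_{-k}f-E_jf$ if $k$ has a partner $j$, and $g=E_{-k}f$ otherwise. This is a bounded function of $X_{-k}$.

It is orthogonal to $V_i$ for every $i\neq k$. For the partner, this holds by construction. For any other $i$, it holds because $f\in V_k$ and $E_jf\in V_j$ are both orthogonal to $V_i$. Hence $H_i=0$ for all $i\ne k$, and (∗) forces $H_k=0$.

It follows that $\langle g,f\rangle=0$. Since $g$ is an orthogonal projection of $f$, we have $\|g\|^2=\langle g,f\rangle=0$. The eigenfunctions span a dense subspace of $V_k$. Thus $E_{-k}=E_j$ on $V_k$ if $k$ has a partner, and $E_{-k}=0$ on $V_k$ otherwise. Together with (4), this is (c). ∎

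### A.3 Proof of Corollary 5

Independent features are paired, with singletons only.

Conversely, suppose that (c) holds with a pair $\{j,k\}$. Let $f_n$ be the $n$-th Rademacher function of the uniform variable $F_k(X_k)$, where $F_k$ is the distribution function of $X_k$. Then $f_n\in V_k$, $|f_n|=1$, and $\mathrm E[f_n\varphi]\to0$ for every integrable $\varphi(X_k)$.

The conditional law of $X_k$ given $X_j$ is almost surely absolutely continuous with respect to the law of $X_k$. Hence $E_jf_n\to0$ almost surely, and by boundedness also in $L^2$. This contradicts $\|E_jf_n\|=\rho>0$. All blocks are therefore singletons. Each $X_k$ is then independent of $X_{-k}$, which is mutual independence.

If the features are not independent, Theorem 4 provides a binary response and a null feature with $c:=\beta_k^0>0$. By continuity, the estimated coefficient vector converges in probability to $\beta^0$. With probability tending to one, the selected set $S$ therefore contains the support of $\beta^0$. By (2), it also contains only indices with $(M\beta^0)_j=H_j$. On this event, $M_{SS}^{-1}H_S=\beta_S^0$. ∎

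### A.4 Proof of Theorem 7

The residual $\xi$ is a certificate of order 1. A masked $g$ therefore satisfies $\mathrm E[\xi g]=\mathrm E[\xi g']=0$. The converse rests on the following claim.

**Claim.** *Let $d$ be a real band-limited function on $\mathbb R$ with $\mathrm E\,d(X_k)=\mathrm E[X_kd(X_k)]=0$. There is a bounded real function $c$ of $X_{-k}$ with $E_kc=d(X_k)$ and $E_jc=0$ for all $j\ne k$.*

*Proof of the claim.* Write $d(x)=\int e^{itx+t^2/2}\,\nu(dt)$ with a compactly supported complex measure $\nu$. The two moment conditions say that $\int\nu(dt)=\int t\,\nu(dt)=0$. Hence
$$\Gamma(t)=\int(t-s)_+\,\nu(ds)$$
is continuous with compact support, and $\Gamma''=\nu$ in the sense of distributions.

Let $\Omega$ be the inverse covariance matrix of $X_{-k}$, and write $E_{-k}X_k=b^TX_{-k}$. By assumption, $b$ has two non-zero entries, say $b_1$ and $b_2$. For $t\in\mathbb R^{p-1}$, indexed by $j\neq k$, define
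$$W_t=\exp\big(i\,t^T\Omega X_{-k}+\tfrac12t^T\Omega t\big).$$
The variable $t^T\Omega X_{-k}$ has variance $t^T\Omega t$. Its covariance is $t_j$ with $X_j$ for $j\ne k$, and $b^Tt$ with $X_k$. Gaussian conditioning gives
$$E_jW_t=e^{it_jX_j+t_j^2/2}\quad(j\ne k),\qquad E_kW_t=e^{i(b^Tt)X_k+(b^Tt)^2/2}.\tag{5}$$

We restrict $t$ to the plane where only $t_1$ and $t_2$ may be non-zero, with coordinates $y_1=b_1t_1$ and $y_2=b_2t_2$. Choose a smooth compactly supported $\zeta$ with $\int\zeta=2$, and set
$$\Pi=\partial_{y_1}\partial_{y_2}\big[\Gamma(y_1+y_2)\,\zeta(y_1-y_2)\big]=\Gamma''(y_1+y_2)\,\zeta(y_1-y_2)-\Gamma(y_1+y_2)\,\zeta''(y_1-y_2).$$
The second expression shows that $\Pi$ is a compactly supported complex measure. It also shows that the image of $\Pi$ under $y_1+y_2=b^Tt$ is $\nu$, because the change of variables has Jacobian $1/2$ and $\int\zeta''=0$. The first expression shows that $\Pi$ annihilates every smooth function of $y_1$ alone or of $y_2$ alone, including constants.

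By (5), the bounded function $c=\operatorname{Re}\int W_t\,\Pi(dt)$ has the required conditional expectations. ∎

Now let $g$ be real and band-limited with $\mathrm E[\xi g]=0$. Under a Gaussian law, a conditional expectation maps $e^{iu^TX}$ to a multiple of another such exponential, whose frequency is linear in $u$. It therefore preserves band-limited functions. Thus $d(X_k)=E_k(g-E_{-k}g)$ is band-limited. It has mean zero, and
$$\mathrm E[X_kd(X_k)]=\mathrm E[X_k(g-E_{-k}g)]=\mathrm E[\xi g]=0 .$$
With $c$ from the claim, the function $g'=E_{-k}g+c$ satisfies $E_jg'=E_jg$ for every $j$, including $j=k$. So $g$ is masked. If $g$ is even, then $\mathrm E[\xi g]=0$ by symmetry. This proves (i).

For (ii), apply the claim to $d(x)=\cos x-e^{-1/2}$ and take the response $Y_{c/\|c\|_\infty}$. ∎

### A.5 Proof of Theorem 8

Sums of functions of at most $r$ binary features are the multilinear polynomials of degree at most $r$. Write such a polynomial as $a=u+x_kv$, where $u$ and $v$ depend on $x_{-k}$, $\deg u\le r$ and $\deg v\le r-1$. We have
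$$\mathrm P(X_k=1\mid X_{-k}=x_{-k})=\frac1{1+Z},\qquad Z=z_0\prod_{j\sim k}z_j^{x_j},$$
where $z_0=e^{-\theta_k}$ and $z_j=e^{-J_{kj}}$. Hence $a$ is a certificate if and only if
$$(1+Z)u+v=0.\tag{6}$$
Given a non-zero solution, we can fix the non-neighbours of $k$ at values for which it remains non-zero. It therefore suffices to study (6) on the cube $\{0,1\}^\Delta$ of the neighbours.

**(i)** Let $2r\le\Delta$. The matrix of the linear map $(u,v)\mapsto(1+Z)u+v$ has entries that are polynomials in $z$. We show that the map is injective at the point $z_0=2$, $z_j=-1$. There $Z=2\chi$ with $\chi=(-1)^{\sum_jx_j}$, and (6) reads
$$2\chi u=-u-v .$$

Multiplication by $\chi$ sends Walsh characters of degree $i$ to characters of degree $\Delta-i$. The right-hand side has degree at most $r$, so $u$ contains only characters of degree at least $\Delta-r\ge r$. Since $\deg u\le r$, the function $\chi u$ also contains only characters of degree at least $r$. Thus $v=-(1+2\chi)u$ contains only characters of degree at least $r$, while $\deg v\le r-1$. This gives $v=0$, and then $u=0$.

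Some maximal minor of the matrix is therefore a non-zero polynomial in $z$. It is non-zero for almost all positive $z$. For such parameters the only certificate is zero, and Lemma 12 shows that every $g$ is masked.

**(ii)** Let $2r\ge\Delta+1$. The space of pairs $(u,v)$ has dimension
$$\sum_{i\le r}\binom\Delta i+\sum_{i\le r-1}\binom\Delta i=\sum_{i\le r}\binom\Delta i+\sum_{i\ge\Delta-r+1}\binom\Delta i>2^\Delta .$$
Hence (6) has a non-zero solution, which we may choose to depend only on $\theta_k$ and the couplings at $k$. As $1+Z>0$, we have $v\neq0$. The corresponding certificate is $a=v\,(X_k-(1+Z)^{-1})$, so
$$\mathrm E[aX_k]=\mathrm E\big[v\,Z(1+Z)^{-2}\big].$$

Fix $\theta_k$ and $J$, and multiply this expectation by the partition function. The result is a polynomial in $(e^{\theta_j})_{j\ne k}$. The coefficient of $\prod_{j\neq k}e^{\theta_jx_j}$ is a positive multiple of $v(x_{-k})$, so the polynomial is non-zero.

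The set of parameters for which all certificates are orthogonal to $X_k$ is semialgebraic in the exponentiated parameters, and hence measurable. By Fubini's theorem it is a null set. Outside it, some certificate satisfies
$$\mathrm E[a\,h(Y)]=\gamma\,\mathrm E[aX_k]\neq0$$
for every response as in (ii). Lemma 12 completes the proof. ∎

### A.6 Proof of Theorem 9

Let $f$ belong to the Hilbert space of the Gaussian kernel. Then $f$ and $f'$ are bounded and continuous, and
$$a_f:=\langle f,\Phi_k(x)\rangle=s_k(x)f(x_k)+f'(x_k)=\partial_k(fq)/q .$$
For almost every $x_{-k}$, both $fq$ and $\partial_k(fq)$ are integrable in $x_k$. The integral of the derivative is then zero, and hence $E_{-k}a_f=0$. In particular, $\Phi_k(X)$ is centred.

**(i)** If $k$ is null, then $\mathrm E[\psi(Y)\mid X]$ is a function of $X_{-k}$. Thus $\mathrm E[a_f\psi(Y)]=0$ for all $f$, and $H_k^\star=0$. The HSIC matrix of the kernels $\kappa^\star_j$ has non-negative entries, so (2) shows that $k$ is not selected.

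**(ii)** Suppose $H_k^\star=0$. For each $f$, the signed measure $C\mapsto\mathrm E[a_f\mathbf 1\{Y\in C\}]$ has total mass zero and kernel embedding zero. It vanishes because $l$ is characteristic. Applying the argument of the first paragraph to $fRq$, we obtain
$$0=\mathrm E[a_fh(Y)]=\mathrm E[a_fR(X)]=-\mathrm E[f(X_k)\,\partial_kR(X)].$$
Let $f$ run through all translates of the Gaussian kernel. Then the finite signed measure $C\mapsto\mathrm E[\partial_kR(X)\mathbf 1\{X_k\in C\}]$ has zero convolution with a Gaussian density. It is therefore zero, which means $\mathrm E[\partial_kR(X)\mid X_k]=0$ almost surely.

**(iii)** If $f_k$ is constant, then $k$ is null and (i) applies. Otherwise,
$$\mathrm E[\partial_kR(X)\mid X_k]=f_k'(X_k)\,\mathrm E[G'(\eta)\mid X_k]$$
is non-zero with positive probability, since $q>0$ and $G'>0$. By (ii), $H_k^\star>0$, and by (i), $k$ is not null.

**(iv)** Under the assumption, $\mathrm E[\Phi_k(X)\otimes\psi(Y)]$ is a sum of expectations of functions of triples $(X_k,X_j,Y)$. ∎

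### A.7 Proof of Proposition 10

We have $\|\phi\|=1$, $\|\phi'\|=1/\sigma$ and $\langle\phi,\phi'\rangle=0$, so $\mathrm E\|\Phi_k(X)\otimes\psi(Y)\|^2\le v$. Each block statistic is the norm of an average of $N$ independent copies of $\Phi_k(X)\otimes\psi(Y)$.

By Chebyshev's inequality, this norm differs from $\sqrt{H_k^\star}$ by more than $\tau=2\sqrt{v/N}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}\le\delta/p$. With probability at least $1-\delta$, we therefore have $|T_k-\sqrt{H_k^\star}|\le\tau$ for all $k$. Both assertions follow, using Theorem 9(i) for the null features. ∎

### A.8 Proof of Theorem 11

Let $(A_{ij})_{i,j\ge1}$ be the matrix of the centred kernel operator in the orthonormal Hermite basis. Conditional expectation between two standard normal variables with correlation $t$ multiplies the $i$-th Hermite polynomial by $t^i$. Their HSIC is thus
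$$F(t)=\sum_{i,j\ge1}A_{ij}^2\,t^{i+j}=\sum_n\omega_nt^n,\qquad\omega_n\ge0,\quad F(1)=1 .$$
Since the kernel is characteristic, $\omega_{2i}\ge A_{ii}^2>0$ for every $i\ge1$. By the Schur product theorem, $M$ is positive definite.

For tuples $s$ and $t$ of equal length with entries in $(0,1]$, write $D(s;t)=\det(F(s_it_j))_{i,j}$. The Cauchy-Binet formula gives
$$D(s;t)=\sum_{n_1<n_2<\cdots}\Big(\prod_i\omega_{n_i}\Big)\det\big(s_i^{n_j}\big)\det\big(t_i^{n_j}\big).$$
Generalised Vandermonde determinants with increasing positive nodes and increasing exponents are positive (Karlin, 1968). Hence $D(s;t)>0$ whenever $s$ and $t$ are strictly increasing.

By uniqueness and symmetry, $\beta^\lambda$ equals $u/m$ on the first group of copies and $v/m$ on the second. The vector $(u,v,\beta_0)$ solves a programme as in Definition 2, with unit weights, matrix
$$K+\frac1m\operatorname{diag}\big(1-F(\rho_1^2),\,1-F(\rho_2^2),\,0\big),\qquad K=\big(F(st)\big)_{s,t\in(\rho_1,\rho_2,1)},$$
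and linear term $y=(F(\rho_1\rho_Y),F(\rho_2\rho_Y),F(\rho_Y))^T$. The matrix $K$ is positive definite, because its leading minors are positive.

Consider the limit $1/m=\lambda=0$, and put $D_0=D(\rho_1,\rho_2;\rho_1,\rho_2)$. Setting $\beta_0=0$ and solving the first two equations by Cramer's rule gives
$$u=\frac{D(\rho_1,\rho_2;\rho_Y,\rho_2)}{D_0}>0,\qquad v=\frac{D(\rho_1,\rho_2;\rho_1,\rho_Y)}{D_0}>0 .$$
By the Schur complement formula,
$$F(\rho_Y)-uF(\rho_1)-vF(\rho_2)=\frac{D(\rho_1,\rho_2,1;\rho_1,\rho_2,\rho_Y)}{D_0}<0,$$
since one transposition puts the second tuple in increasing order. Thus $(u,v,0)$ satisfies (2), with strict inequality in the last coordinate. By continuity, $u,v>0$ and $\beta_0=0$ for all sufficiently small $1/m$ and $\lambda$. This proves the statement on selection.

Finally, the partial targets in the full model are $(u/m,v/m,\beta_0)$, where $(u,v,\beta_0)$ now solves the unconstrained reduced system. As $m\to\infty$, this solution converges to $K^{-1}y$. By Cramer's rule, its entries have the signs of $D(\rho_1,\rho_2,1;t)$ for
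$$t=(\rho_Y,\rho_2,1),\qquad t=(\rho_1,\rho_Y,1),\qquad t=(\rho_1,\rho_2,\rho_Y).$$
These are positive, positive and negative, respectively. Increasing $m_0$ if necessary completes the proof. ∎
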